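# When Do Covariates Help? The Computational Threshold for Community Detection in Multi-Layer Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Communities in a network with $n$ nodes and $L\le n$ layers can be recovered by exhaustive search at edge density $\log n/(nL)$, whereas efficient methods may need density $1/(n\sqrt L)$. This article locates the computational threshold for every multi-layer stochastic block model with a fixed number of communities, a fixed distribution of connectivity matrices, and arbitrary node-wise covariates. The only obstacles are certain partitions of the communities, called traps, and the covariates enter through one number, which measures how far they lead out of a trap. A polynomial-time algorithm succeeds above the threshold, and statistical and low-degree lower bounds match it. For Gaussian covariates the algorithm needs no knowledge of the connectivity matrices or the covariate means, and the thresholds form a hierarchy indexed by an integer order. A covariate with the same distribution in two communities can close the computational gap between them, while an informative covariate can leave it unchanged.

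**KEYWORDS:** Community detection; Computational threshold; Low-degree polynomial; Multi-layer network; Node-wise covariates

## 1. Introduction

A multi-layer network records several kinds of relations among the same nodes, which often carry covariates as well. Each layer may be far too sparse to reveal any community. A basic question is how sparse the layers can be before their common communities become unrecoverable, and how covariates change the answer.

Let $s$ be the edge density. When all layers are assortative, summing them succeeds once $nLs$ is large (Paul and Chen 2020). For general layers the sum may cancel the signal, and the bias-adjusted method of Lei and Lin (2023) needs $n\sqrt L\,s$ to be large. Lei, Zhang, and Zhu (2024) gave low-degree evidence that this loss is unavoidable in one model, with two balanced communities, layers of random sign, and no covariates. Their result does not say which other models suffer the loss.

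Xu, Zhen, and Wang (2023) proposed appending the covariates as an extra layer and applying a Tucker decomposition. They aimed to handle sparser networks, particularly when the two sources carry complementary information, and they state consistency for $s\gg\log n/(nL)$. Their Lemma 5, however, identifies the singular space of the observed unfolding with that of its projection on the unknown population factors. The argument therefore leaves open when an efficient method attains this rate. Sharp thresholds with covariates are known for two balanced communities and a fixed or slowly growing number of layers of known type (Chatterjee, Nandy, and Sadhu 2022; Ma and Nandy 2023; Gong, Huang, and Li 2026). The cost of learning how to combine the layers does not arise there.

In this article, we answer the question for general connectivity matrices and general covariates. For communities $a\neq b$ we define an explicit number $I_{ab}\in[0,1]$ and show that the threshold for separating them efficiently is

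$$
s^*_{ab}=\max\left\{\frac{\log n}{nL},\ \frac{1}{n\sqrt L\,(1+\sqrt n\,I_{ab})}\right\}. \tag{1}
$$

A polynomial-time algorithm separates $a$ from $b$ without error when $s\gg s^*_{ab}$. The first term is statistically necessary unless the covariates already separate the two communities. The second is necessary for low-degree polynomials, in the sense made precise in Section 3. To our knowledge, the classification is new even without covariates.

For the Gaussian version of the model of Xu, Zhen, and Wang, with noise variance $\sigma^2$, we find $I_{ab}\asymp\sigma^{-2k}$ for an order $k$ that can take any nonnegative integer value or be infinite. Under their rank condition, the rate $\log n/(nL)$ is attainable even when $\sigma^2$ is as large as $\sqrt{n/L}\,\log n$. We also show that the singular values of the tensor unfoldings do not determine the threshold.

Several ideas come from earlier work. Montanari and Richard (2014) observed that side information can ease tensor PCA. Traps combine equitable partitions (Godsil and Royle 2001) with a condition resembling pairwise independence in planted satisfiability (Feldman, Perkins, and Vempala 2018). Our denoising step uses the max-norm (Srebro and Shraibman 2005) and Grothendieck's inequality, as in Guédon and Vershynin (2016). The lower bound builds on the cumulant method of Schramm and Wein (2022), developed further by Sohn and Wein (2025) and, for tensors, by Fu and Sohn (2026).

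Section 2 presents the model and the algorithm, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

### 1.1. Notations

Write $[n]=\{1,\dots,n\}$, let $e_a$ be a coordinate vector, and let $1_T$ be the indicator vector of a set $T$. Let $\|G\|_{\infty\to q}=\max_{\|w\|_\infty\le1}\|Gw\|_q$. We write $f\gg g$ if $f/g\to\infty$, and "whp" means with probability tending to one. The positive constants $C$ and $\epsilon$ do not depend on $n$ and may change between occurrences. The submatrix of layer $l$ with rows $U$ and columns $V$ is $A_l[U,V]$.

## 2. Proposed Method

### 2.1. Multi-Layer Stochastic Block Model with Covariates

Fix $K\ge2$ and a positive probability vector $\pi$ on $[K]$, and put $\Pi=\mathrm{diag}(\pi)$. Fix the law of a random symmetric $K\times K$ matrix $B$ with entries in $[\underline B,\overline B]\subset(0,\infty)$.

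Draw labels $c_1,\dots,c_n$ from $\pi$ and copies $B^{(1)},\dots,B^{(L)}$ of $B$, all independently. Given these, we observe independent variables

$$
A_{ijl}=A_{jil}\sim\mathrm{Bernoulli}\big(sB^{(l)}_{c_ic_j}\big)\quad(i<j,\ l\in[L]),\qquad x_i\sim F_{c_i}\quad(i\in[n]),
$$

where $s=s_n\le 1/(2\overline B)$. The covariate laws $F_1,\dots,F_K$ are arbitrary and may depend on $n$. Equal laws correspond to having no covariates.

An estimated partition of the nodes *separates* $a$ and $b$ if it splits no community and places these two communities in different groups. Separating all pairs is exact recovery.

### 2.2. Traps and Their Leakage

Let $P$ be a partition of $[K]$ into *classes*. Let $B_P$ be the $K\times K$ matrix obtained by replacing each block of $B$ by its $\pi\otimes\pi$-weighted average. Put

$$
R_P=B-B_P,\qquad \mathcal N_P=\{y\in\mathbb R^K:\ R_Py=0\text{ almost surely}\}.
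$$

**Definition 1.** The partition $P$ is a *trap* if

- (T1) $\Pi1_T\in\mathcal N_P$ for every class $T$, and
- (T2) $\mathbb E(R_P\mid B_P)=0$.

Condition (T1) is equivalent to $B\Pi1_T$ being almost surely constant on each class. Thus, in every layer, communities in one class have the same expected degree into each class. An observer who knows the classes can estimate $B_P^{(l)}$ and sort the layers by it. Condition (T2) says that this sorting exposes nothing further.

Let $q_P\in\mathbb R^K$ be the posterior law of $c_1$ given $x_1$ and the class containing $c_1$. Define the *leakage* of a trap, and its minimum, by

$$
\eta^2(P)=\mathbb E\,\mathrm{dist}^2(q_P,\mathcal N_P),\qquad
I_{ab}=\min\{\eta^2(P):P\text{ is a trap with }a,b\text{ in one class}\}.
$$

Set $I_{ab}=1$ if there is no such trap. Without covariates, every trap has zero leakage.

### 2.3. Alternating Refinement

We first define a subroutine. Let $\mathcal G$ be the convex set of $N\times N$ matrices $(\langle u_i,v_j\rangle)$ with $\|u_i\|,\|v_j\|\le1$, and put $\|G\|_{\mathcal G}=\max_{Z\in\mathcal G}\langle G,Z\rangle$. For each $t=2^k\|G\|_{\mathcal G}/N^2$ with $0\le k\le\lceil\log n\rceil$, let $\widehat G^t$ be the Frobenius projection of $G$ on $t\mathcal G$. Let $\mathrm{Lev}(G)$ be the family of all sets $\{j:\widehat G^t_{ij}>u\}$, over all $t$, rows $i$ and real $u$. This family has polynomial size and is unchanged when $G$ is multiplied by a positive number.

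The algorithm uses a fixed number of functions of $x$, called the *dictionary*. The *canonical dictionary* contains the constant $1$. For each trap $P$ and class $T$, it also contains the coordinates of the projection of $\mathbb P(c_1=\cdot\mid x_1=x,\ c_1\in T)$ on $\mathcal N_P^\perp$. This is the only place where the model parameters are used.

Choose three disjoint *folds* of nodes, each made of four blocks $V_1,\dots,V_4$ of size $m=\lfloor n/12\rfloor$. Divide each $V_4$ into $J$ and $J'$ by fair coin flips. Start with all nodes in one group. A *round* performs the following steps in each fold.

1. **Features.** For each dictionary function $f$ and each group, form the vector $\varphi_j=f(x_j)1\{j\text{ is in the group}\}$, $j\in V_4$. Add the indicators of the sets in $\mathrm{Lev}\big(\sum_lA_l[V_1,V_2]A_l[V_2,V_4]\big)$.

2. **Layer sets.** Let $Q$ be the projection on $\mathbb R^{V_3}$ that subtracts group means. For each feature $\varphi$, put
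$$Y_{li}=\sum_{j\in J}A_{ijl}\varphi_j,\qquad Y'_{li}=\sum_{j\in J'}A_{ijl}\varphi_j\qquad(l\in[L],\ i\in V_3),$$
and collect the sets in $\mathrm{Lev}(YQY'^{\top})$. Next, let $\widehat B_l$ be the matrix of edge densities between groups in $A_l[V_3,V_4]$. Collect also all sets $\{l:\|\widehat B_l-\widehat B_{l'}\|_F\le u\}$, for $l'\in[L]$ and $u\ge0$.

3. **Node sets.** Pair each collected set $S$ with each $V\in\mathrm{Lev}\big(\sum_{l\in S}A_l[V_1,V_3]\big)$.

4. **Conflicts.** Declare that nodes $i,i'$ outside the fold conflict if, for some pair $(S,V)$,
$$\Big|\sum_{l\in S}\sum_{j\in V}(A_{ijl}-A_{i'jl})\Big|>\tau=\hat d^{\,3/4}(\log n)^{1/4},$$
where $\hat d$ is the average degree summed over layers.

The round then splits each group into the connected components of its graph of non-conflicting pairs. The algorithm stops when nothing changes. There are at most $n$ rounds, and inverse-polynomial relative accuracy suffices in the semidefinite programs. The running time is therefore polynomial, given the values of the dictionary.

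## 3. Theory

The following assumptions hold throughout.

**Assumption A.** $L\to\infty$ and $L\le n$.

**Assumption B.** For $a\ne b$, rows $a$ and $b$ of $B$ differ with positive probability.

Assumption B only says that the communities are distinct in the network. No rank or assortativity condition is imposed.

**Theorem 1.** *If $s\gg s^*_{ab}$, then alternating refinement with the canonical dictionary separates $a$ and $b$ whp. In particular, it recovers all communities exactly whp if $s\gg\max_{a\neq b}s^*_{ab}$.*

The converse grants the estimator much extra information. For a trap $P$, let $\mathcal F_P$ be generated by all covariates, the class of every node, and $B_P^{(1)},\dots,B_P^{(L)}$.

**Theorem 2.** *There is $\epsilon_0>0$, depending only on $K,\underline B,\overline B$, with the following property. Let $P$ be a trap, let $D\ge1$, and put $\zeta=\max\{\sqrt D,\sqrt n\,\eta^2(P)\}$. Suppose that*
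$$s\le\frac{\epsilon_0}{n\sqrt L\,\zeta}.$$
*Let $\psi=\psi(c_1,c_2)\in[0,1]$, and let $f$ be any polynomial of degree at most $D$ in the entries of $A$, with $\mathcal F_P$-measurable coefficients. Then*
$$\mathbb E(f-\psi)^2\ \ge\ \mathbb E\,\mathrm{Var}(\psi\mid\mathcal F_P)-\frac{D^2\zeta}{\sqrt L}.$$

Thus low-degree polynomials learn essentially nothing from the network beyond the trap, whatever use they make of the covariates. To deduce hardness, we exclude covariates that solve the problem by themselves.

**Assumption C.** The total variation distance between $F_a$ and $F_b$ is bounded away from one.

Let $P$ attain $I_{ab}$. Take any partition of $[K]$ that separates $a$ from $b$, and let $\psi$ indicate that it separates $c_1$ from $c_2$. Under Assumption C, both posteriors give mass at least $\epsilon$ to each of $a$ and $b$ with probability at least $\epsilon$. Hence $\mathbb E\,\mathrm{Var}(\psi\mid\mathcal F_P)\ge\epsilon$, and Theorem 2 rules out consistent estimation of $\psi$ when $D^2\zeta\ll\sqrt L$.

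The statistical threshold, by contrast, does not depend on traps.

**Theorem 3.** *(i) If $nLs\gg\log n$, an exhaustive search recovers all communities exactly whp, without covariates. (ii) If Assumption C holds and $nLs\le\log n/(16\overline B)$, every procedure separates $a$ and $b$ with probability tending to zero.*

These bounds match (1). Put $\omega=\sqrt n\,I_{ab}$ and take $\log n\le D\ll L^{1/5}$.

| Range of $\omega$ | Order of $s^*_{ab}$ | Lower bound |
|---|---|---|
| $\omega\ge\sqrt L/\log n$ | $\log n/(nL)$ | Theorem 3, up to a constant |
| $\sqrt D\le\omega\ll\sqrt L/D^2$ | $1/(n^{3/2}\sqrt L\,I_{ab})$ | Theorem 2, up to a constant |
| $\omega<\sqrt D$ | $1/(n\sqrt L\,(1+\omega))$ | Theorem 2, up to $O(\sqrt D)$ |

Between the first two rows, $s^*_{ab}$ is within a factor $O(D^2)$ of the statistical threshold. All gaps are polylogarithmic for the customary choice of polylogarithmic $D$. Some dependence on $D$ is expected in the last row, where tensor problems trade signal against degree (Wein, El Alaoui, and Moore 2019).

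If the covariate laws do not depend on $n$, then $I_{ab}$ is zero or a positive constant, and (1) is a dichotomy. The rate $\log n/(nL)$ is attained if every trap containing the pair leaks, and the $\sqrt L$ barrier holds otherwise.

Weak covariates produce intermediate thresholds. Let $F_a=N(\mu_a,\sigma^2I_p)$, with $p$ and $\mu_1,\dots,\mu_K$ fixed and $\sigma=\sigma_n\ge1$. For a trap $P$, let $k(P)$ be the least degree of a monomial $\mu^\alpha$ such that

$$\big(\pi_t\,\mu_t^\alpha\,1\{t\in T\}\big)_{t\in[K]}\notin\mathcal N_P\quad\text{for some class }T,$$

with $k(P)=\infty$ if there is none. Let $k_{ab}$ be the maximum of $k(P)$ over traps with $a,b$ in one class, and let $k_{ab}=0$ if there is no such trap.

**Corollary 1.** *For Gaussian covariates, $k_{ab}\in\{0,1,\dots,K-1,\infty\}$ and $I_{ab}\asymp\sigma^{-2k_{ab}}$, with $I_{ab}=0$ if $k_{ab}=\infty$. Hence*
$$
s^*_{ab}\asymp\max\left\{\frac{\log n}{nL},\ \min\Big(\frac{\sigma^{2k_{ab}}}{n^{3/2}\sqrt L},\ \frac1{n\sqrt L}\Big)\right\},
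$$
*where $\sigma^{\infty}$ is read as $\infty$. Moreover, Theorem 1 holds with the dictionary of all monomials in $x$ of degree less than $K$.*

Xu, Zhen, and Wang assume that the means $\mu_a$ are linearly independent. Linear functions of the means then span $\mathbb R^K$, so $k_{ab}\le1$. Exact recovery at their rate is therefore possible in polynomial time whenever $\sigma^2=O(\sqrt{n/L}\,\log n)$. This includes covariates that alone do asymptotically no better than guessing.

## 4. Examples

**Example 1 (every order occurs).** Fix $k\ge1$ and take communities $0,\dots,k$. Let

$$\mu_a=a,\qquad \pi_a\propto\frac{1}{a+1}\binom ka,\qquad z_a=(-1)^a\frac{a+1}{k+1},\qquad B_{ab}=1+\tfrac12wz_az_b,$$

where $w$ is a fair sign. The sum $\sum_a\pi_az_aa^j$ vanishes for $j<k$ and not for $j=k$. So the one-class partition is a trap with $k(P)=k$. Since the means are distinct, polynomials of degree at most $k$ span $\mathbb R^{k+1}$. Hence $k_{ab}=k$ for all pairs.

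**Example 2 (complementary information).** Take four equally likely communities $(y,z)\in\{\pm1\}^2$ and

$$B_{(y,z),(y',z')}=1+\tfrac14(w\,yy'+w'zz'),\qquad w\sim\mathrm{Unif}\{-1,0,1\},\quad w'=w^2-\tfrac23 .$$

The one-class partition is a trap, so without covariates every pair faces the $\sqrt L$ barrier. Let $a=(1,1)$ and $b=(1,-1)$.

*A covariate with mean $y$ gives $k_{ab}=1$, although $F_a=F_b$.* Suppose that a trap with $a,b$ in one class had $k(P)>1$. Viewing $y$ as a vector, $B\Pi y=wy/4$ would be constant on classes, so $P$ would refine the partition by $y$. Then $B_P$ would determine $w$, and hence $B$. Condition (T2) would force $R_P=0$, contradicting Assumption B.

*A covariate with mean $yz$ gives $k_{ab}=\infty$, although $F_a\ne F_b$.* Every function of $yz$ is orthogonal to both $y$ and $z$, so the one-class trap does not leak.

*Singular values do not determine the threshold.* Keep the mean $y$, and replace $w'$ by an independent variable with the same law. The first two moments of $B$ are unchanged, and so are the limiting normalized singular values of every unfolding of the mean tensor. But the partition by $y$ is now a trap with zero leakage, so $k_{ab}=\infty$.

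## 5. Summary

The cost of efficient community detection in a multi-layer network is set by its least leaky trap. Covariates help by revealing how the layers should be combined, which they can do without distinguishing the communities of interest. The computational lower bound is a theorem about low-degree polynomials; for arbitrary polynomial-time algorithms it is evidence only. Exact constants, growing $K$, $L>n$, and layer densities of different orders are not treated.

## Appendix

We use throughout that the community proportions in each block converge to $\pi$, and that the empirical moments of the $B^{(l)}$ converge to those of $B$.

**Lemma 1.** *Let $G^*\in C\gamma\mathcal G$ and $\|G-G^*\|_{\infty\to1}=o(\gamma N^2)$. Suppose that $h,h'$ have bounded entries and $|h'^\top G^*h|\ge\epsilon\gamma N^2$. Then, for large $n$, some $S\in\mathrm{Lev}(G)$ satisfies $|\sum_{j\in S}h_j|\ge\epsilon N$.*

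*Proof.* Grothendieck's inequality gives $\|\cdot\|_{\infty\to1}\le\|\cdot\|_{\mathcal G}\le2\|\cdot\|_{\infty\to1}$. Hence $\|G\|_{\mathcal G}\asymp\gamma N^2$, and some grid value $t\asymp\gamma$ has $G^*\in t\mathcal G$. The projection inequality yields

$$\|\widehat G^t-G^*\|_F^2\le\langle G-G^*,\widehat G^t-G^*\rangle\le2t\|G-G^*\|_{\mathcal G}=o(\gamma^2N^2).$$

So $|h'^\top\widehat G^th|\ge\epsilon\gamma N^2$, and some row $r$ of $\widehat G^t$ has $|r^\top h|\ge\epsilon\gamma N$. Since $r_j=-t+\int_{-t}^t1\{r_j>u\}\,du$, we have $|r^\top h|\le3t\max_{S\in\mathrm{Lev}(G)}|\sum_{j\in S}h_j|$. □

The following special case is used twice. Let $G$ be indexed by two blocks of nodes, and let $G^*_{ij}=\gamma W_{c_ic_j}$ with $W$ bounded and symmetric, so that $G^*\in C\gamma\mathcal G$. Suppose that $\|G-G^*\|_{\infty\to1}=o(\gamma m^2)$. Let $\delta=W\theta+o(1)$, with $\theta$ bounded and $\|\delta\|\ge\epsilon$. Taking $h_j=\delta_{c_j}$ and $h_i'=\theta_{c_i}/\pi_{c_i}$ gives $h'^\top G^*h=\gamma m^2(\delta^\top\Pi\delta+o(1))$. Hence

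$$\Big|\sum_{j\in V}\delta_{c_j}\Big|\ge\epsilon m\quad\text{for some }V\in\mathrm{Lev}(G). \tag{2}$$

**Lemma 2.** *Let $Y,Y'$ be independent $N\times M$ matrices, $N\le M$, with means $\bar Y,\bar Y'$ and independent entries of variance at most $v$.*

*(i) $\mathbb E\|Y-\bar Y\|_{\infty\to1}\le3M\sqrt{Nv}$.*

*(ii) Let $Q$ be an orthogonal projection such that $\bar YQ$ and $\bar Y'Q$ have entries bounded by $\beta$. Put $\rho=v/(\beta^2\sqrt{NM})$. Then $G^*=\bar YQ\bar Y'^\top\in\beta^2M\mathcal G$, and*
$$\mathbb E\|YQY'^\top-G^*\|_{\infty\to1}\le(6\sqrt\rho+39\rho)\,\beta^2MN^2 .$$

*Proof.* Let $E=Y-\bar Y$ have rows $E_l$, and let $\xi_l$ be independent fair signs. For a fixed $M\times N'$ matrix $H$, we have $\|EH\|_{\infty\to1}=\max_w\sum_l|\langle E_l,Hw\rangle|$. Symmetrization and contraction (Ledoux and Talagrand 1991) give

$$
\begin{aligned}
\mathbb E\|EH\|_{\infty\to1}&\le\max_w\sum_l\mathbb E|\langle E_l,Hw\rangle|+2\,\mathbb E\Big\|H^\top\sum_l\xi_lE_l\Big\|_1\\
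&\le N\sqrt v\,\|H\|_{\infty\to2}+2\sqrt{NN'v}\,\|H\|_F\\
&\le(N+2\sqrt{NN'})\sqrt v\,\|H\|_{\infty\to2}.
\end{aligned}\tag{3}
$$

Taking $H=I$ proves (i).

Let $\lambda^2=\mathbb E\|E^\top\|^2_{\infty\to2}$. The off-diagonal part of $EE^\top$ is the average of $4\Delta EE^\top(I-\Delta)$ over diagonal $0/1$ matrices $\Delta$. For fixed $\Delta$, the matrices $\Delta E$ and $(I-\Delta)E$ are independent. So (3) gives $\lambda^2\le NMv+12N\sqrt v\,\lambda$, and hence $\lambda\le13\sqrt{NMv}$. The same holds for $E'=Y'-\bar Y'$.

Finally,
$$YQY'^\top-G^*=EQ\bar Y'^\top+\bar YQE'^\top+EQE'^\top .$$
Apply (3) to each term, transposing the second. Since $\|Q\bar Y^\top\|_{\infty\to2}$ and $\|Q\bar Y'^\top\|_{\infty\to2}$ are at most $\beta N\sqrt M$, the total is at most $3N\sqrt v\,(2\beta N\sqrt M+13\sqrt{NMv})$. This gives the bound in (ii). Also $G^*=(\bar YQ)(\bar Y'Q)^\top$, and both factors have rows of norm at most $\beta\sqrt M$. □

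In the next two lemmas, fix a partition $P$ of $[K]$ and run one round on the groups induced by $P$. The four steps in a fold use disjoint sets of edges, which are independent given the labels, the $B^{(l)}$ and the covariates. Call a layer set $S$ *good for* $(a,b)$ if $\|\sum_{l\in S}B^{(l)}(e_a-e_b)\|\ge\epsilon L$.

**Lemma 3.** *Let $nLs\gg\log n$. Whp no two nodes of one community conflict. Also whp, if Step 2 yields a good set for $(a,b)$ in every fold, then every node of $a$ conflicts with every node of $b$.*

*Proof.* There are polynomially many pairs $(S,V)$. By Bernstein's inequality, whp every sum $\sum_{l\in S,j\in V}A_{ijl}$ in Step 4 is within $C\sqrt{nLs\log n}$ of its conditional mean. That mean depends on $i$ only through $c_i$. Since $\sqrt{nLs\log n}\ll\tau\ll nLs$ whp, the first claim follows.

For the second, take the first good set $S$ in a fold. Put $W=L^{-1}\sum_{l\in S}B^{(l)}$ and $\delta=W(e_a-e_b)$. The matrix in Step 3 has conditional mean $(sLW_{c_ic_j})$. By Lemma 2(i), it deviates from this mean by $O_p(m\sqrt{msL})=o_p(sLm^2)$. So (2) supplies a set $V$ for which the means of the two communities differ by $sL|\sum_{j\in V}\delta_{c_j}|\ge\epsilon nLs\gg\tau$. Any two nodes both lie outside at least one of the three folds, which completes the proof. □

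Put $\Lambda_{ab}=\mathbb E[B(e_a-e_b)(e_a-e_b)^\top B]$. This matrix is nonzero by Assumption B.

**Lemma 4.** *Let $a,b$ lie in one class, and let $\eta=\eta_n$ satisfy $n\eta^2\to\infty$ and $n^{3/2}\sqrt L\,s\eta^2\to\infty$. Let $\varphi$ be a feature chosen without the coin flips or the edges of Step 2. Suppose that $m^{-1}\sum_j\varphi_j^2=O_p(1)$ and*
$$y:=m^{-1}\sum_{j\in V_4}\varphi_je_{c_j}=y_0+\eta\,(z+o_p(1)).$$
*Here $y_0$ is deterministic, $By_0$ is almost surely constant on classes, $z$ is bounded, and $z^\top\Lambda_{ab}z\ge\epsilon$ whp. Then whp Step 2 yields a good set for $(a,b)$.*

*Proof.* By Chebyshev's inequality for the coin flips,
$$y_J:=m^{-1}\sum_{j\in J}\varphi_je_{c_j}=y/2+O_p(n^{-1/2})=y/2+o_p(\eta).$$
Condition on everything except the edges of Step 2. Then $\bar Y_{li}=ms(B^{(l)}y_J)_{c_i}$, and $Q$ removes the contribution of $y_0$ exactly. Let $u_l$ be $B^{(l)}z$ minus its $\pi$-weighted class averages, and put $\beta=ms\eta/2$. Uniformly in $l$ and $i$,
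$$(\bar YQ)_{li}=\beta\,(u_l(c_i)+o_p(1)),$$
and likewise for $Y'$.

The entries of $Y$ and $Y'$ are independent, with variance at most $\overline Bs\sum_j\varphi_j^2=O_p(ms)$. Lemma 2(ii) applies with entry bound $C\beta$ and $\rho=O_p(1/(n^{3/2}\sqrt L\,s\eta^2))=o_p(1)$. This verifies the first two hypotheses of Lemma 1, with $\gamma=\beta^2m$ and $N=L$.

Let $h_l=u_l(a)-u_l(b)=(e_a-e_b)^\top B^{(l)}z$ and $w=L^{-1}\sum_lh_lu_l$. Then

$$h^\top G^*h=\gamma L^2\,(w^\top\Pi w+o_p(1)),\qquad w_a-w_b=L^{-1}\sum_lh_l^2=z^\top\Lambda_{ab}z+o_p(1).$$

So $h^\top G^*h\ge\epsilon\gamma L^2$ whp. Lemma 1 gives $S$ with $|\sum_{l\in S}h_l|\ge\epsilon L$. This set is good because $z$ is bounded. □

**Proof of Theorem 1.** We show that, for each partition $P$ with $a,b$ in one class, a round started from $P$ splits a group whp. There are finitely many $P$, so these events and those of Lemma 3 hold simultaneously whp. Every iterate is then induced by a partition of $[K]$, and the algorithm cannot stop while $a$ and $b$ are together.

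By Lemma 3, it is enough to find a strict refinement $P'$ of $P$ such that, whp, each fold yields a good set for every pair $(a',b')$ newly separated by $P'$. We may pass to subsequences, so we assume that $n\sqrt L\,s$ either diverges or is bounded. Note that $\eta=1$ is always admissible in Lemma 4, because $n^{3/2}\sqrt L\,s\ge nLs$.

*Case 1: $n\sqrt L\,s\to\infty$.* The matrix in Step 1 is $YY'^\top$, where $Y$ and $Y'$ concatenate the matrices $A_l[V_1,V_2]$ and $A_l[V_4,V_2]$ over $l$. Lemma 2(ii) applies with $Q=I$, $N=m$, $M=mL$ and $\beta=v=\overline Bs$, so $\rho\to0$. The conditional mean is $(s^2mL\,W_{c_ic_j})$, where $W\to\Gamma=\mathbb E(B\Pi B)$ in probability.

Take any $a'\ne b'$. Since $\ker\Gamma\subseteq\ker\Lambda_{a'b'}$, a unit top eigenvector $\delta$ of $\Lambda_{a'b'}$ has the form $\Gamma\theta$. By (2), some indicator feature has $|\delta^\top y|\ge\epsilon$, and hence $y^\top\Lambda_{a'b'}y\ge\epsilon$. Apply Lemma 4 with $y_0=0$, $z=y$ and $\eta=1$. We may take $P'$ to consist of singletons.

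*Case 2: (T1) fails for a class $T$.* Use the feature $1\{c_j\in T\}$, with $y_0=0$, $z=\Pi1_T$ and $\eta=1$. Let $P'$ keep two members $a',b'$ of a class together exactly when $(Bz)_{a'}=(Bz)_{b'}$ almost surely. This refinement is strict. Each newly separated pair has $z^\top\Lambda_{a'b'}z>0$, so Lemma 4 applies.

*Case 3: (T2) fails.* The symmetric matrix $\mathbb E(B\mid B_P)$ has block averages $B_P$ but does not almost surely equal $B_P$. So its rows do not all agree within classes. Let $P'$ refine $P$ by almost sure equality of these rows. For a newly separated pair, there is $t$ such that $\mathbb E(B_{a't}-B_{b't}\mid B_P)$ is not almost surely zero.

Identify $B_P$ with its matrix of block values. By the Lebesgue–Besicovitch differentiation theorem, there is a ball $O$, centered in the support of $B_P$ and with boundary of probability zero, such that
$$\mathbb E\big[(B_{a't}-B_{b't})1\{B_P\in O\}\big]\ne0 .$$
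Hence $\{l:B_P^{(l)}\in O\}$ is good whp. Since $n^2s\gg\log n$, Bernstein's inequality gives $\max_l\|\widehat B_l/s-B^{(l)}_P\|_F=o_p(1)$. Also, some $B_P^{(l')}$ is within $o_p(1)$ of the center of $O$. So one of the sets collected in Step 2 differs from this good set in $o_p(L)$ layers, and is itself good.

*Case 4: $P$ is a trap and $n\sqrt L\,s$ is bounded.* Put $\eta=\eta(P)$, so that $\eta^2\ge I_{ab}$. The hypothesis $s\gg s^*_{ab}$ gives $n^{3/2}\sqrt L\,s\eta^2\to\infty$, and therefore $\sqrt n\,\eta^2\to\infty$.

Let $r$ be the projection of $q_P$ on $\mathcal N_P^\perp$. Choose a coordinate $t$ and a class $T$ with $\mathbb E[r_t^21\{c_1\in T\}]\ge\eta^2/K^2$. Put $\varphi_1=r_t1\{c_1\in T\}/\eta$, and define $\varphi_j$ in the same way for every node. Up to scale, this is a feature of Step 1. We have $\mathbb E\varphi_1^2\le1$ and

$$\mathbb E[\varphi_1e_{c_1}]=\mathbb E[\varphi_1q_P]=y_0+\eta z,\qquad y_0\in\mathcal N_P,\quad z=\mathbb E[\varphi_1r]/\eta\in\mathcal N_P^\perp .$$

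Here $K^{-2}\le\|z\|\le1$, and $By_0=B_Py_0$ is constant on classes. The empirical mean $y$ differs from this expectation by $O_p(n^{-1/2})=o_p(\eta)$.

Pass to a subsequence on which $z$ converges, and replace $z$ by its limit. Then $R_Pz\neq0$ with positive probability. By (T1) and symmetry, $R_Pz$ has zero class averages. Hence $Bz=B_Pz+R_Pz$ is not almost surely constant on classes. Define $P'$ as in Case 2 and apply Lemma 4. □

**Proof of Theorem 2.** We may assume $D^2\zeta\le\sqrt L$, since otherwise the bound is trivial. Write $\eta=\eta(P)$. Parts (I) and (II) are conditional on $\mathcal F_P$. Under this conditioning, the labels and the matrices $R_P^{(l)}$ are all independent. The label $c_i$ has its posterior law $q_i$, and each $R_P^{(l)}$ is centered by (T2). Subtracting the conditional mean of $\psi$ from both $\psi$ and $f$, we assume that $\psi$ is centered.

(I) *Reduction to cumulants.* This step follows Schramm and Wein (2022). Take $f$ multilinear, and let $p_t=sB^{(l)}_{c_ic_j}$ for a triple $t=(i,j,l)$. For a set $\alpha$ of triples, let $\kappa_\alpha$ be the joint cumulant of $\psi$ and $(p_t)_{t\in\alpha}$. The moment–cumulant formula, applied to each monomial, gives

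$$\mathbb E[\psi f(A)]=\mathbb E[\psi f(p)]=\sum_{1\le|\alpha|\le D}\kappa_\alpha\,\mathbb E\,\partial^\alpha f(p).$$

Expand $f$ around $p$. Given $p$, the products $(A-p)^\alpha$ are orthogonal, and $p_t(1-p_t)\ge\underline Bs/2$. Jensen's inequality then gives
$$\mathbb Ef(A)^2\ge\sum_\alpha(\underline Bs/2)^{|\alpha|}\,(\mathbb E\,\partial^\alpha f(p))^2.$$
Completing squares,

$$\mathbb E(f-\psi)^2\ge\mathrm{Var}(\psi)-\sum_{1\le|\alpha|\le D}\frac{\kappa_\alpha^2}{(\underline Bs/2)^{|\alpha|}}. \tag{4}$$

(II) *One cumulant.* Let $e=|\alpha|\ge1$. Adding constants does not change $\kappa_\alpha$, so it equals $s^e$ times the cumulant of $\psi$ and the variables $(R_P^{(l)})_{c_ic_j}$, $(i,j,l)\in\alpha$.

Form the bipartite multigraph that joins each triple to its two nodes and its layer, with nodes 1 and 2 merged into a *root*. By independence, $\kappa_\alpha=0$ unless this graph, including the root, is connected. By centering, $\kappa_\alpha=0$ unless every layer in it has degree at least two. Assume both conditions.

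Let there be $\ell$ layers, $u$ non-root nodes of degree one (*leaves*), and $v$ other non-root nodes. Put

$$h_1=2e-u-2v\ge1,\qquad h_2=e-2\ell\ge0,\qquad h=h_1+h_2,\qquad g=2e-u-v-\ell .$$

Here $g\ge0$ is the number of edges outside a spanning tree. Writing $d_w$ for degrees, $h$ is the degree of the root plus $\sum_w(d_w-2)_+$ over the other nodes and the layers. Direct substitution gives

$$u=e+h-2g. \tag{5}$$

The label of a leaf $i$ occurs in only one variable. Averaging that variable over $c_i\sim q_i$ changes none of the mixed moments in the cumulant. Since $R_P$ annihilates $\mathcal N_P$, each averaged variable is bounded by $C\prod_i\eta_i$, where $\eta_i=\mathrm{dist}(q_i,\mathcal N_P)$ and the product is over the leaves of its triple.

We use the following bound of Féray, Méliot, and Nikeghbali (2016, chap. 9). Suppose that $r$ variables bounded by one are indexed by the vertices of a graph, and that any two disjoint subfamilies with no edge between them are independent. Then their joint cumulant is at most $2^{r-1}$ times the number of spanning trees, in absolute value.

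Join two triples if they share a node or a layer, and join $\psi$ to the triples at the root. A triple whose three ends have degrees $d,d',d''$ has at most $d+d'+d''-2\le dd'd''$ neighbors. A spanning tree is determined by the parent of each triple. So there are at most $\prod_wd_w^{d_w}$ spanning trees, where $w$ runs over the root, nodes and layers. Since $d_w\le2D$, $d_w^2\le4^{d_w}$ and $\sum_wd_w=3e$, this product is at most $C^eD^h$. Therefore

$$|\kappa_\alpha|\le(Cs)^eD^h\prod_{\text{leaves }i}\eta_i . \tag{6}$$

(III) *Summation.* At most $C^eD^gn^{u+v}L^\ell$ sets $\alpha$ have given values $(e,u,v,\ell)$. To see this, first choose a rooted plane spanning tree of the bipartite graph and the types of its vertices. It has at most $3e+1$ vertices, so there are $C^e$ choices. Every triple has degree three, so the tree determines the triple at which each of the $g$ omitted edges starts. Each such edge has at most $4D$ possible other ends. Finally, assign each edge at the root to node 1 or 2, and name the other nodes and the layers.

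Now average over $\mathcal F_P$. The $\eta_i$ are independent, with $\mathbb E\eta_i^2=\eta^2$. By (6), the sets with given $(e,u,v,\ell)$ contribute to the sum in (4) at most

$$
\begin{aligned}
C^eD^{g+2h}\,n^{u+v}L^\ell s^e\eta^{2u}
&=(Cn\sqrt L\,s)^e\,D^{g+2h}\,n^{-h_1/2}L^{-h_2/2}(\sqrt n\,\eta^2)^u\\
&\le(Cn\sqrt L\,s\,\zeta)^e\Big(\frac{D^2\zeta}{\sqrt L}\Big)^h\Big(\frac D{\zeta^2}\Big)^g\\
&\le(C\epsilon_0)^e\,\frac{D^2\zeta}{\sqrt L}.
\end{aligned}
$$

The first inequality uses $L\le n$ and (5). The second uses $h\ge1$ and $\zeta^2\ge D$. For each $e$ there are at most $(2e+1)^3$ values of $(u,v,\ell)$. For small $\epsilon_0$, the sum over $e\ge1$ is therefore at most $D^2\zeta/\sqrt L$. □

**Proof of Theorem 3.** (i) The algorithm's four steps do not use the edges inside $V_4$, except through the threshold $\tau$. For a tensor on $V_4\times V_4\times[L]$, let $\|\cdot\|_\square$ be its largest absolute sum over a product of three subsets. Let $\mathcal P_{ijl}=sB^{(l)}_{c_ic_j}$. Bernstein's inequality and a union bound over $2^{2m+L}$ products give $\|A-\mathcal P\|_\square=o_p(n^2Ls)$.

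Search over partitions of $V_4$ into $K$ parts, and over tensors that depend on nodes only through their parts, for a tensor $\widehat{\mathcal P}$ closest to $A$. Then $\|\widehat{\mathcal P}-\mathcal P\|_\square=o_p(n^2Ls)$.

Fix $\epsilon>0$, and suppose that one part contains sets $U,U'$ of size $\lceil\epsilon n\rceil$ from communities $a\ne b$. By Assumption B, after possibly exchanging $a$ and $b$, there is $t$ with $\mathbb E(B_{at}-B_{bt})_+>0$. Let $V$ be the nodes of community $t$ in $V_4$, and let $S=\{l:B^{(l)}_{at}>B^{(l)}_{bt}\}$. The sums over $U\times V\times S$ and $U'\times V\times S$ agree for $\widehat{\mathcal P}$. For $\mathcal P$ they differ by order $n^2Ls$, a contradiction.

So the $K$ parts match the $K$ communities up to $o_p(n)$ nodes. Add their indicators to Step 1, and use the constant dictionary. Each $\Lambda_{ab}$ has a positive diagonal entry, say at $t$. Lemma 4 then applies to $(a,b)$ with $z=\pi_te_t$, $y_0=0$ and $\eta=1$. Lemma 3 gives exact recovery in one round.

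(ii) Let $U$ be the first $\lceil n^{1/4}\rceil$ nodes. Reveal all $B^{(l)}$ and all labels outside $U$. Whp there is no edge inside $U$, so we may discard those entries. The remaining data $(x_i,\text{ edges at }i)$ and labels are then independent over $i\in U$.

The laws of these data under $c_i=a$ and $c_i=b$ share a component of mass at least $\epsilon(1-\overline Bs)^{nL}\ge\epsilon n^{-1/8}$. So each node of $U$ can be generated such that, with probability at least $\epsilon n^{-1/8}$, its label is a fair choice between $a$ and $b$, independent of its data. The number of such nodes diverges in probability. A partition separating $a$ and $b$, together with the revealed labels, would determine all these choices. This has probability tending to zero. □

**Proof of Corollary 1.** Every function on at most $K$ points is a polynomial of degree less than $K$. Together with (T1), this gives $k(P)\in\{1,\dots,K-1,\infty\}$. Put $t=1/\sigma$ and $\xi=x_1/\sigma$. Given $c_1\in T$,

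$$q_P(a)\propto\pi_a1\{a\in T\}\exp\big(t\,\xi^\top\mu_a-t^2\|\mu_a\|^2/2\big).$$

If $k(P)=\infty$, interpolation shows that $q_P\in\mathcal N_P$, so $\eta(P)=0$.

Otherwise let $k=k(P)$ and expand the exponential in $t$. The coefficient of $t^j$ is a polynomial of degree at most $j$ in $\mu_a$, so the terms with $j<k$ give vectors in $\mathcal N_P$. The remainder is at most $Ct^ke^{C\|\xi\|}$, and the normalizing constant is at least $\epsilon e^{-C\|\xi\|}$. Hence $\eta(P)\le Ct^k$.

Conversely, let $(\alpha,T)$ attain $k$, and put $\varphi_1=\xi^\alpha1\{c_1\in T\}$. Then $\mathbb E\varphi_1^2\le C$. Also, $\mathbb E(\xi^\alpha\mid c_1=a)$ is $t^k\mu_a^\alpha$ plus a polynomial of lower degree in $\mu_a$. Therefore

$$\mathbb E[\varphi_1q_P]=\mathbb E[\varphi_1e_{c_1}]=y_0+t^kz,$$

with $y_0\in\mathcal N_P$ and a fixed nonzero $z\in\mathcal N_P^\perp$. The Cauchy–Schwarz inequality gives $t^k\|z\|\le C\eta(P)$. So $\eta^2(P)\asymp\sigma^{-2k}$, and minimizing over traps gives the formula for $I_{ab}$.

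Since $t^k\asymp\eta(P)$, the last display also shows that this monomial feature has the properties needed in Case 4 of the proof of Theorem 1. The other cases use at most the constant function from the dictionary. □
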